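# The Secrecy Threshold of Almost Every Quantized State-Secrecy Code over Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-secrecy codes subtract a weighted copy of the last acknowledged signal from the current one, so that the weight amplifies the error of an eavesdropper who has missed a packet. When packets are quantized, the weight also adds redundancy from which missed packets can be reconstructed. This paper determines which effect prevails. We consider a linear plant with nondegenerate Gaussian noise, a mean-square stable constant-gain filter, a public random initial reference, and a Markov fading channel on which every reception pattern is possible. Let $\mathcal H$ be the stationary entropy rate of the user's packets given the intercepted data. For Lebesgue-almost every expanding weight matrix $L$, the eavesdropper's stationary equivocation rate is exactly $\max\{\mathcal H-\log|\det L|,0\}$. If $\mathcal H<\log|\det L|$, a computationally unbounded eavesdropper recovers every packet received by the user and tracks the plant in real time, with delay and error bounded in probability. If $\mathcal H>\log|\det L|$, the error of every estimator of a given unstable mode grows at the open-loop rate. We also evaluate the threshold to within an additive constant, for both matrix and scalar weights.

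## 1. Introduction

Wireless sensors broadcast their packets, so remote estimation can disclose the state of a plant to an eavesdropper. Wiretap coding is one countermeasure (Wiese et al., 2019). A much lighter one is the state-secrecy code of Tsiamis, Gatsis and Pappas (2018, 2020). The sensor sends the current signal minus $L^j$ times the signal last acknowledged, $j$ slots earlier, where all eigenvalues of $L$ lie outside the unit circle. With real-valued packets, one *critical event* suffices for secrecy. This is a slot in which the user receives the packet and the eavesdropper does not.

Huang, Jia and He (2025) brought this construction closer to digital links. They encode innovations, use a scalar weight $a>1$, place a stochastic quantizer in the loop, and transmit over a Markov fading channel (MFC). They analyze an eavesdropper who runs the user's decoder, find that its error diverges faster for larger $a$, and read this as stronger secrecy. Their goal, however, is secrecy regardless of the eavesdropper's computing power. This raises the question of when a quantized code is secret against the best eavesdropper.

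Quantization changes the problem. The reference obeys $r_k=Lr_{k-1}+\Delta Z_k$ with integer vectors $Z_k$, and it grows subexponentially. Hence
$$r_0=-\Delta\sum_{k\ge1}L^{-k}Z_k. \tag{1}$$
The initial reference is therefore a checksum of all future packets. For every expanding $L$, it determines a single missed packet from the others. The issue is how many missed packets it can repair, and how quickly.

The use of unstable dynamics for error correction goes back at least to Chen and Wornell (1998) and Sahai and Mitter (2006). Series such as (1) are also studied in fractal geometry, where equivocation corresponds to fiber entropy (Feng and Hu, 2009). Dimension formulas on the line are known for independent digits (Hochman, 2014; OpenAI, 2026), for ergodic digits under exponential separation (Jordan and Rapaport, 2021), and for parameter-dependent laws under a transversality condition (Bárány et al., 2024). These results concern finitely many digits without side information, and they do not bound a decoding delay. We borrow the idea of averaging over the parameter from Pollicott and Simon (1995) and Solomyak (1995), but need no transversality condition.

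The contributions are as follows.

1. For stationary encoders satisfying a moment and a mixing condition, the equivocation rate is $(\mathcal H-\log|\det L|)^+$ for almost every weight (Theorem 1). Below the threshold, the decoding error probability is summable over the delay (Theorem 2).
2. For the estimation loop of Section 2 and almost every weight, this threshold separates real-time tracking from error growth at the open-loop rate (Theorem 3). Tracking in the case of equality is left open.
3. The threshold is evaluated to within an additive constant (Corollary 1). For almost every scalar weight, it shows that a larger $a$ must be paid for with a finer quantizer.

Section 2 states the problem. Section 3 develops the general decoding theory, and Section 4 applies it to the estimation loop. Section 5 gives explicit thresholds, and Section 6 concludes.

*Notations:* Logarithms are binary. $H$ denotes entropy, $h$ entropy rate, and $x^+=\max\{x,0\}$. We write $U_{1:n}=(U_1,\dots,U_n)$. The cell containing $r$ in the grid of mesh $\eta$ is $[r]_\eta$. A matrix is *expanding* if all its eigenvalues have modulus greater than one. "Almost every" (a.e.) weight refers to Lebesgue measure. The constants $c<\infty$ and $\alpha\in(0,1)$ may change from line to line.

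## 2. Problem Statement

### 2.1 Dynamic System Model

The plant is
$$x_k=Ax_{k-1}+w_k,\qquad y_k=Cx_k+v_k\in\mathbb R^d,\qquad k\ge1.$$
The initial state $x_0$ and the zero-mean i.i.d. noises $w_k$, $v_k$ are independent and Gaussian, with positive definite covariances.

### 2.2 Wireless Channel Model

The joint fading state $\rho_k$ of the authorized and wiretap links is a stationary, irreducible, aperiodic, finite Markov chain. Let $\gamma_k,\gamma_k^e\in\{0,1\}$ indicate reception by the user and by the eavesdropper. Given the fading states, the pairs $(\gamma_k,\gamma^e_k)$ are independent over time. Their law depends only on $\rho_k$ and gives all four values positive probability. The channel is independent of the plant, and acknowledgments are reliable and public.

### 2.3 Encoding Scheme and State Estimator

Fix an expanding $L\in\mathbb R^{d\times d}$ and a step $0<\Delta\le1$. Let $\mathcal Q$ round each coordinate at random, without bias, to an adjacent integer. Starting from $\hat x_0=\mathbb E[x_0]$, the sensor transmits $z_k$, where
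$$\begin{aligned}
\varepsilon_k&=y_k-CA\hat x_{k-1},& z_k&=\mathcal Q\big((\varepsilon_k-Lr_{k-1})/\Delta\big),& \bar\varepsilon_k&=Lr_{k-1}+\Delta z_k,\\
Z_k&=\gamma_kz_k,& r_k&=Lr_{k-1}+\Delta Z_k,& \hat x_k&=A\hat x_{k-1}+\gamma_kK\bar\varepsilon_k .
\end{aligned}\tag{2}$$
If $j\le k$ is the latest reception, then $r_k=L^{k-j}\bar\varepsilon_j$. The user's error is $\tilde x_k=x_k-\hat x_k$. We make two assumptions.

- The gain is mean-square stabilizing: $\mathbb E\big\|\prod_{k=1}^m(I-\gamma_kKC)A\big\|^2\le c\alpha^m$, with later factors on the left.
- The initial reference $r_0$ is public, has a density, and is independent of the plant, channel and rounding.

**Remark 1.** With $L=aI$, (2) is the mechanism of Huang et al. (2025). We depart from their setting by freezing the gain, taking nondegenerate process noise, and drawing the initial reference at random.

### 2.4 Problem

The eavesdropper knows the model and $r_0$. In slot $k$ it observes $O_k=(\rho_k,\gamma_k,\gamma^e_k,\gamma^e_kz_k)$. A conditional mean is unbiased, so divergence of the mean error cannot serve as a criterion against the best eavesdropper. We use the following notions.

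**Definition 1.** (i) The eavesdropper *tracks the user* if, at each time $k$, it can form from $(r_0,O_{1:k})$ a guess of $Z_{1:k}$ and an estimate $\check x_k$ such that
$$\lim_{m\to\infty}\sup_k\mathrm{Prob}\{Z_{1:k-m}\text{ is guessed wrongly, or }\|x_k-\check x_k\|>m\}=0.$$

(ii) An *unstable mode* is a vector $f\neq0$ with $f^*A=\mu f^*$ and $|\mu|>1$. The code *hides* it if all estimates $\check x_k$ based on $(r_0,O_{1:\infty})$ satisfy
$$\lim_{\epsilon\to0}\limsup_{k\to\infty}\mathrm{Prob}\{|f^*(x_k-\check x_k)|\le\epsilon|\mu|^k\}=0.$$

The rate in (ii) is that of an observer with no data.

**Problem 1.** Determine when the eavesdropper tracks the user and when the code hides an unstable mode.

## 3. Recovery of Missed Packets

The results of this section do not depend on which signal is encoded.

**Definition 2.** A *regular family* assigns, measurably, to each $L$ in a Borel set of expanding matrices a stationary process $(r_k,Z_k,O_k)_{k\in\mathbb Z}$ with these properties.

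- (a) $Z_k\in\mathbb Z^d$, $O_k\in\mathbb Z^{d'}$ and $r_k=Lr_{k-1}+\Delta Z_k$.
- (b) $\|r_0\|$ and $\|O_0\|$ have a finite moment of some positive order.
- (c) With $W_k=(Z_k,O_k)$, the joint law of $W_{\le0}$ and $W_{>g}$ is within $c\alpha^g$ of the product of its marginals in total variation.

The constants may depend on $L$.

By (b), $r_k$ and $W_k$ grow at most polynomially almost surely, so (1) holds at every starting time. Put
$$\Lambda=\log|\det L|,\qquad \mathcal H=\lim_n\tfrac1nH(Z_{1:n}\mid O_{1:n})=h(W)-h(O).$$
Thus $\mathcal H$ is the uncertainty rate of an eavesdropper who does not know the checksum.

A *code* for $U$ given $V$ is a conditional sub-probability mass function $q$. Its *length* is $-\log q(U\mid V)$, and its mean length is at least $H(U\mid V)$. For an integer $g\ge0$, $0<s\le1$ and $y\in\mathbb R^d$, comparison with an integral gives
$$\sum_{z\in\mathbb Z^d}\big(1+\|L^{-g}(sz-y)\|\big)^{-d-1}\le c\,s^{-d}2^{g\Lambda}.$$
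So an observer who knows $g$ and $y$ has a code for $z$ of length at most
$$d\log(1/s)+g\Lambda+c+(d+1)\log\big(1+\|L^{-g}(sz-y)\|\big),\tag{3}$$
where $c$ depends only on $d$ and $\sup_g\|L^{-g}\|$. We call the case $g=0$, $s=1$, $y=0$ the *default code*.

Take equal mixtures of the default code with finitely supported rational codes. This class is countable. By dominated convergence, it attains mean length at most $H(U\mid V)+2$ for the discrete variables used below. All block codes are taken from this class and extended to consecutive blocks by multiplication.

### 3.1 Equivocation

Let $\mathcal F_k=\sigma(r_k,W_{\le k})$ and $\mathcal E=H(Z_1\mid\mathcal F_0,O_{1:\infty})$. The following bound adapts the inequality of Ruelle (1978).

**Lemma 1.** *For every weight in a regular family, $H(Z_{1:n}\mid r_0,O_{1:\infty})\ge n\mathcal E$, and*
$$\mathcal E=H(W_1\mid\mathcal F_0)-\lim_n\tfrac1nH(O_{1:n}\mid\mathcal F_0)\ \ge\ \mathcal H-\Lambda.\tag{4}$$

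**Proof.** The field $\mathcal F_k$ is generated by $\mathcal F_0$ and $W_{1:k}$. The chain rule and stationarity therefore give $H(Z_{1:n}\mid\mathcal F_0,O_{1:\infty})=n\mathcal E$, which proves the first claim. They also give
$$nH(W_1\mid\mathcal F_0)=H(O_{1:n}\mid\mathcal F_0)+\sum_{j=1}^nH(Z_1\mid\mathcal F_0,O_{1:j}).$$
The summands tend to $\mathcal E$, which proves the equality in (4).

It remains to show $h(W)\le H(W_1\mid\mathcal F_0)+\Lambda$. Fix $\ell$. By martingale convergence, there is a dyadic $\eta$ with
$$H(W_{1:\ell}\mid W_{\le0},[r_0]_\eta)\le\ell H(W_1\mid\mathcal F_0)+1.$$
The variable $U=[L^nr_0]_1$ has entropy at most $n\Lambda+O(1)$ by (3). Given $U$ and $W_{\le k}$, the reference $r_k$ is known to within $\sqrt d\,\|L^{k-n}\|$. So $[r_k]_\eta$ has at most $3^d$ possible values once $n-k$ is large. Applying the chain rule in blocks gives
$$nh(W)=H(W_{1:n}\mid W_{\le0})\le n\Lambda+\tfrac n\ell\big(\ell H(W_1\mid\mathcal F_0)+1+d\log3\big)+O(1).$$
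Let $n\to\infty$ and then $\ell\to\infty$. ∎

For the upper bound we average over the weight. Almost every $L$ has simple eigenvalues $\lambda_i$. Near such a matrix, the eigenvalues and the directions of the left eigenvectors $u_i$ are smooth coordinates, if we keep one member of each conjugate pair. By the Borel–Cantelli lemma, almost every direction satisfies
$$|u_i^\top z|\ge c^{-1}\|z\|^{-d}\qquad(0\ne z\in\mathbb Z^d).\tag{5}$$
By Fubini's theorem we may fix such directions and vary $t_i=1/\lambda_i$. This parameter has real dimension $e_i\in\{1,2\}$. We write $P_t$ for the law of $W$.

A nonconstant polynomial $G$ of degree at most $n$ takes each value at most $n$ times. The change-of-variables formula therefore gives
$$\operatorname{Leb}\{|G|\le\beta_0,\ |G'|\ge\beta_1\}\le4n(\beta_0/\beta_1)^{e},\tag{6}$$
with $e=1$ for a real polynomial on $\mathbb R$ and $e=2$ on $\mathbb C$.

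For a set $I$ of these eigenvalues, let $\Pi_I$ be the real spectral projector and put $\Lambda_I=\sum_{i\in I}e_i\log|\lambda_i|$.

**Proposition 1.** *For a.e. weight in a regular family and every $I$,*
$$\limsup_n\tfrac1nH(Z_{1:n}\mid\Pi_Ir_0,O_{1:\infty})\le(\mathcal H-\Lambda_I)^+.$$

**Proof.** Fix $\epsilon>0$. Cover the parameters by countably many measurable sets $S$ such that, on each:

- $2^{-\epsilon}\tau_i\le|t_i|\le\tau_i<1$ for fixed $\tau_i$, and $\mathcal H$ varies by at most $\epsilon$;
- fixed $\ell$-block codes $q_W$ for $W$ and $q_0$ for $Z$ given $O$ have mean lengths below $\ell(h(W)+\epsilon)$ and $\ell(\mathcal H+\epsilon)$.

Let $n$ run over multiples of $\ell$, and set $\mathcal T(o)=\{z:-\log q_0(z\mid o)\le n(\sup_S\mathcal H+\epsilon)\}$. The ergodic and Shannon–McMillan–Breiman theorems show that, almost surely for large $n$,
$$P_t(W_{1:n})\le2^{2\epsilon n}q_W(W_{1:n}),\qquad Z_{1:n}\in\mathcal T(O_{1:n}).\tag{7}$$

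For words $z,z'$ of length $n$, put $F_i(x)=\sum_{k\le n}u_i^\top(z_k-z'_k)x^k$. Let $B(z,z')$ be the set of $t\in S$ such that, for every $i\in I$, some $j\le n$ satisfies
$$|F_i^{(j)}(t_i)|\le2^{\epsilon n}\tau_i^n,\qquad|F_i^{(j+1)}(t_i)|\ge1/n.$$
By (6), this set has measure at most $2^{-n(\Lambda_I-O(\epsilon))}$. Define the list $\mathcal L_t(z,o)=\{z'\in\mathcal T(o):t\in B(z,z')\}$. Since $|\mathcal T(o)|\le2^{n(\mathcal H+2\epsilon)}$,
$$\int_S\sum_{z,o}q_W(z,o)\,|\mathcal L_t(z,o)|\,dt\le2^{n(\mathcal H-\Lambda_I+O(\epsilon))}.$$
Markov's inequality, (7) and the Borel–Cantelli lemma now give, for a.e. $t\in S$ and almost surely for large $n$,
$$|\mathcal L_t(W_{1:n})|\le2^{n(\mathcal H-\Lambda_I+O(\epsilon))}.$$

Fix such a $t$. Let $Z'_{1:\infty}$ be a conditionally independent copy of $Z_{1:\infty}$ given $(\Pi_Ir_0,O_{1:\infty})$. Suppose $Z'\ne Z$. By (1) and (5), for each $i\in I$ the infinite series $F_i$ is a nonzero analytic function on the unit disc that vanishes at $t_i$. The zero has some finite order $j+1$. Truncation after $n$ terms changes the $j$th and $(j+1)$st derivatives at $t_i$ by at most $|t_i|^n2^{o(n)}$. Also, $Z'$ obeys the second part of (7). Thus $Z'_{1:n}\in\mathcal L_t(W_{1:n})$ for large $n$.

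Given $W_{1:n}$, we can therefore describe $Z'_{1:n}$ by its position in $\mathcal L_t(W_{1:n})\cup\{Z_{1:n}\}$. If it is absent, or the list is too long, we use the default code. This happens with vanishing probability and costs $o(n)$ by uniform integrability. Hence
$$H(Z_{1:n}\mid\Pi_Ir_0,O_{1:\infty})\le H(Z'_{1:n}\mid W_{1:n})\le n(\mathcal H-\Lambda_I)^++O(\epsilon n)+o(n).$$
Let $\epsilon\to0$ along a sequence. ∎

Lemma 1 and Proposition 1, with $I$ the full spectrum, prove the first main result.

**Theorem 1.** *For a.e. weight in a regular family,*
$$\lim_n\tfrac1nH(Z_{1:n}\mid r_0,O_{1:\infty})=(\mathcal H-\log|\det L|)^+.$$

### 3.2 Decoding Delay

A zero equivocation rate does not imply tracking, since an unstable plant magnifies a single old unresolved packet. We need a bound that can be summed over the age of the packet. Let $p_n$ be the least error probability in guessing $Z_1$ from $(r_0,O_{1:n})$.

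**Theorem 2.** *For a.e. weight in a regular family with $\mathcal H<\log|\det L|$, we have $\sum_np_n<\infty$.*

**Proof.** We vary only $t=t_1$, and write $u=u_1$, $e=e_1$ and $\Lambda_1=-e\log|t|$. Let $\Pi$ be the projector belonging to the other eigenvalues, possibly zero. Put $H_1=(\mathcal H-\Lambda+\Lambda_1)^+$, so that $H_1<\Lambda_1$.

By countable subdivision, we may assume that Proposition 1 holds and that, for a fixed integer $M$:

- $\Lambda_1-H_1\ge1/M$ and $1/M\le|t|\le1-1/M$;
- the default code for $Z_1$ has mean length at most $M-1$;
- $\|r_0\|+\|W_0\|$ has a finite moment of order $3/M$.

Step 2 yields a constant $\delta\in(0,1)$ that depends only on $M$ and the fixed spectral data. We then choose $\epsilon$ much smaller than $\delta^2/M$. The constants in $O(\epsilon)$ depend only on these same data.

Subdivide again into sets $S$ on which $2^{-\epsilon}\tau\le|t|\le\tau\le1-1/M$, $H_1$ varies by at most $\epsilon$, and three codes with a common block length $\ell\ge1/\epsilon$ are fixed:

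- $q_W$ is as in Proposition 1;
- $q_1$ codes $Z_{1:\ell}$ given $(O_{1:\ell'},[r_0]_\eta)$, with mean length at most $\epsilon\ell$;
- $q_2$ codes $Z_{1:\ell}$ given $(O_{1:\ell'},[\Pi r_0]_\eta)$, with mean length at most $(H_1+\epsilon)\ell$.

Proposition 1 and martingale convergence supply such codes, with finite $\ell'$ and dyadic $\eta$.

*Step 1: typical realizations.* Call a realization *typical at level $n$* if the following hold.

- (T1) $\|r_k\|+\|W_k\|\le n^M$ for $0\le k\le2n$.
- (T2) $P_t(W_{1:N})\le2^{3\epsilon N}q_W(W_{1:N})$ for all multiples $N$ of $\ell$ in $[n^{1/5},n]$.
- (T3) On every run of blocks in $[1,n]$ spanning at least $n^{1/5}$ slots, the default code, $q_1$ and $q_2$ use at most $M$, $2\epsilon$ and $H_1+2\epsilon$ bits per slot. Here the block after time $k$ may use the best cell within distance $2\eta$ of $r_k$, respectively $\Pi r_k$.

We claim that, for each $t$, typicality fails with probability $O(n^{-2})$. For (T1) this is Markov's inequality.

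Put $g=\lceil\log^2n\rceil$. Consider the average over a run of a function of $W_{k+1:k+g}$ bounded by $O(\log n)$. Split its terms into $O(g)$ classes whose windows are at least $g$ apart. By (c), each class is superpolynomially close to independent in total variation. By Hoeffding's inequality, the average exceeds its mean by $\epsilon/2$ with superpolynomially small probability.

Apply this to the code lengths truncated at $O(\log n)$, a truncation that has no effect under (T1). For $q_1$ and $q_2$, replace $r_k$ by the first $g$ terms of its series (1), and minimize over cells within distance $\eta$. This raises the mean length by at most $o(1)$. Under (T1) it moves $r_k$ by $o(1)$. This proves the claim for (T3), and also gives $q_W(W_{1:N})\ge2^{-N(h(W)+2\epsilon)}$.

For (T2), cut $[1,N]$ into pieces of length $\lceil\log^3n\rceil$ separated by gaps $g$, and again replace the pieces by independent ones. Apply the Shannon–McMillan theorem to each piece and Hoeffding's inequality to the number of atypical pieces. Outside a superpolynomially small event, the resulting configuration has product probability at most $2^{-N(h(W)-\epsilon/2)}$. At most $2^{N(h(W)-\epsilon)}$ words have $P_t$-probability above $2^{-N(h(W)-\epsilon)}$, so their total probability is superpolynomially small. The claim follows.

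Let primes denote a conditionally independent copy of the process given $(r_0,O_{1:n})$. Then $p_n\le\mathrm{Prob}\{Z_1\ne Z'_1\}$. It suffices to bound the probability of the event $E_n$ that both copies are typical and $Z_1\ne Z_1'$.

*Step 2: choice of a scale.* On $E_n$, put $F(x)=\sum_{k=1}^nu^\top(Z_k-Z'_k)x^{k-1}$. By (T1) and (5), $|F|\le n^{O(1)}$ on the unit disc and $|F(0)|\ge n^{-O(1)}$. Moreover, $\Delta F(t)=t^{n-1}u^\top(r_n-r'_n)$, so $|F(t)|\le n^{O(1)}\tau^n$.

Write $n^{-M'}F(t+y/M)=\sum_jb_jy^j$, with $M'$ chosen so that this function is bounded by one for $|y|\le1$. Then $|b_j|\le1$. By the two-constants theorem of complex analysis, its maximum on $|y|\le1/2$ is at least $n^{-O(1)}$. Hence $|b_j|\ge n^{-O(1)}$ for some $j=O(\log n)$.

Define $\theta_j\in[0,\infty]$ by $|b_j|=\tau^{\theta_j}$. Put $\psi(\sigma)=\min_j(\theta_j+j\sigma)$, and let $i(\sigma)$ be the least minimizer. For $\sigma\ge n^{1/4}$, both $\psi(\sigma)/\sigma$ and $i(\sigma)$ are nonnegative, nonincreasing and $O(\log n)$. If $\delta$ is a small enough constant, there is therefore a grid point $\sigma=(1+\delta)^ln^{1/4}\le n^{1/2}$, with $l$ a nonnegative integer, such that their sum drops by less than one between $\sigma$ and $(1+\delta)\sigma$.

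The minimizer $i$ is then the same at both points, and $\theta_i\le2\sigma/\delta$. Since $\theta_0\ge n-O(\log n)$, we have $i\ge1$. Minimality gives
$$\theta_{i-1}\ge\theta_i+(1+\delta)\sigma,\qquad\psi(\sigma)\ge\theta_i+\sigma.$$
Let $N_1$ and $N$ be $\theta_i+\sigma$ and $\theta_i+(1+\delta)\sigma$, rounded down to multiples of $\ell$. For large $n$,
$$n^{1/4}\le N\le n,\qquad N-N_1\ge\delta^2N/5.\tag{8}$$
Let $F_N$ consist of the first $N$ terms of $F$. On $|x|\le\tau$, truncation changes $F$ by at most $n^{O(1)}\tau^N$, and derivatives of order $O(\log n)$ by at most $2^{O(\log^2n)}\tau^N$. Therefore
$$|F_N^{(i-1)}(t)|\le2^{\epsilon N}\tau^N,\qquad|F_N^{(i)}(t)|\ge2^{-\epsilon N}\tau^{N_1-\sigma},\tag{9}$$
$$|F_N(x)|\le n^{O(1)}\tau^{N_1}\quad\text{if }|x-t|\le\tau^\sigma/M\text{ and }|x|\le\tau.\tag{10}$$

*Step 3: counting the competitors.* Fix $(\sigma,i,N_1,N)$. Cover $S$ by $O(\tau^{-e\sigma})$ discs of radius $\tau^\sigma/M$ with centers $t_*\in S$. Fix a disc and the word $W_{1:N}$. We show that $Z'_{1:N}$ belongs to a list that does not depend on $t$ within the disc and has size at most
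$$2^{H_1(N-N_1)+O(\epsilon)N}.\tag{11}$$

Let $L_*$ be the weight at $t_*$. Run $\hat r_k=L_*\hat r_{k-1}+\Delta Z'_k$ from the known vector $\hat r_0=-\Delta\sum_{j\le N}L_*^{-j}Z_j$. Then
$$\hat r_k=-\Delta\sum_{k<j\le N}L_*^{k-j}Z'_j-\Delta L_*^k\sum_{j\le N}L_*^{-j}(Z_j-Z'_j).$$
For $k\le(1-\epsilon)N$, the first term is $r'_k+o(1)$, by (T1) and $|t-t_*|\le\tau^\sigma$. In the same range, the $\Pi$-component of the second term is $\Pi L^{k-N}(r'_N-r_N)=o(1)$. Its other component is $O(|t_*|^{-k}|F_N(t_*)|)$. By (10), this is $o(1)$ for $k\le N_1-c\epsilon N$, where $c$ depends only on $M$.

We describe $Z'$ block by block. Up to time $N_1-c\epsilon N$, name a cell near $\hat r_k$ with $O(1)$ bits and use $q_1$. From then until $(1-\epsilon)N$, name a cell near $\Pi\hat r_k$ and use $q_2$. Use the default code for the rest. Each $\hat r_k$ is computable from the blocks already described. Thus (T3) and Kraft's inequality give (11).

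*Step 4: integration.* For each listed word, (6) and (9) confine $t$ to a set of measure at most $2^{O(\epsilon)N}\tau^{e(N-N_1+\sigma)}$. Sum over the list and the discs, and then over $W_{1:N}$ using (T2). This gives
$$\int_S\mathrm{Prob}_t(E_n)\,dt\le\sum_{\sigma,i,N_1,N}2^{-(N-N_1)/M+O(\epsilon)N}.$$
There are polynomially many terms. By (8) and the choice of $\epsilon$, each is at most $2^{-\delta^2n^{1/4}/(10M)}$. Hence $\sum_n\mathrm{Prob}_t(E_n)<\infty$ for a.e. $t\in S$. ∎

## 4. Performance Analysis

### 4.1 Estimation Performance for the Legitimate User

We show that the loop (2) defines a regular family, by the method of Lasota and Yorke (1973). Let $X_k=(\rho_k,\tilde x_k,r_k)$.

**Lemma 2.** *For every expanding $L$, the Markov chain $X_k$ has an invariant probability density $\pi$ that is positive almost everywhere. The resulting stationary processes form a regular family. Under both the stationary and the actual law, $\mathbb E[\|\tilde x_k\|^2+\|\bar\varepsilon_k\|^2]$ is bounded uniformly in $k$, $L$ and $\Delta$.*

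**Proof.** The error obeys
$$\tilde x_k=(I-\gamma_kKC)(A\tilde x_{k-1}+w_k)-\gamma_kK(v_k+\bar\varepsilon_k-\varepsilon_k),$$
with $\|\bar\varepsilon_k-\varepsilon_k\|\le\sqrt d$. Mean-square stability and Minkowski's inequality give
$$\mathbb E[\|\tilde x_m\|^2+\|\bar\varepsilon_m\|^2\mid X_0]\le c(1+\alpha^m\|\tilde x_0\|^2),$$
uniformly in $L$ and $\Delta$. The reference is multiplied by $L$ during a run of drops and is reset to $\bar\varepsilon_k$ at a reception. Such runs have geometric tails. So for small $\vartheta>0$, the function $V=1+\|\tilde x\|^2+\|r\|^\vartheta$ satisfies $\mathbb E[V(X_m)\mid X_0]\le c\alpha^mV(X_0)+c$.

Let $\mathsf T$ be the transition operator on densities. For a word $\omega$ of length $m$, let $\mathsf T_\omega$ be the part of $\mathsf T^m$ on which $W_{1:m}=\omega$. Put $\|\varphi\|_*=\int V|\varphi|+\|\nabla\varphi\|_1$, where the last term is the total variation of the distributional gradient in $(\tilde x,r)$.

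Suppose we add $L^{-1}y'$ to $r_{k-1}$, add $y+\gamma_kKy'$ to $w_k$, and add $y'-C(y+\gamma_kKy')$ to $v_k$. Then $W_k$ is unchanged and $(\tilde x_k,r_k)$ moves by $(y,y')$. The shift changes the law of the Gaussian noises by $O(\|y\|+\|y'\|)$ in total variation. Hence, for words of length one,
$$\sum_\omega\|\partial_{(y,y')}\mathsf T_\omega\varphi\|_1\le\|\partial_{(0,L^{-1}y')}\varphi\|_1+c(\|y\|+\|y'\|)\|\varphi\|_1.$$
Iterating, and adding the bound for $V$, we obtain
$$\sum_{|\omega|=m}\|\mathsf T_\omega\varphi\|_*\le c\alpha^m\|\varphi\|_*+c\|\varphi\|_1.\tag{12}$$

Next, let $X_0$ have any probability density $\varphi$. The density of $L^mr_0$ modulo $\Delta\mathbb Z^d$ tends to the uniform density in $\|\cdot\|_1$. This follows from Poisson summation for smooth compactly supported $\varphi$, and by approximation in general. Consider $m-1$ drops followed by a reception. Every value of $z_m$ has positive probability given $w_m$, the noise $w_m$ has a positive density, and for large $m$ every channel state can be reached. Consequently the zero set of $\mathsf T^m\varphi$ has vanishing measure in every bounded region. It follows that $\|\mathsf T^m\varphi\|_1<\|\varphi\|_1$ for large $m$ whenever $\varphi\ne0$ has zero integral.

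The unit ball of $\|\cdot\|_*$ is compact for $\|\cdot\|_1$. If $\varphi$ lies in it and has zero integral, its orbit is precompact by (12). A limit point has constant $\|\cdot\|_1$-norm along its own orbit, so it is zero. Thus $\|\mathsf T^m\varphi\|_1\to0$, uniformly in such $\varphi$ by compactness. With (12), some power of $\mathsf T$ halves $\|\varphi\|_*$, and so
$$\|\mathsf T^m\varphi\|_*\le c\alpha^m\|\varphi\|_*\qquad\text{whenever }\textstyle\int\varphi=0.\tag{13}$$

The iterates of a fixed smooth compactly supported density therefore converge to an invariant density $\pi$. It is measurable in $L$, is positive almost everywhere by the zero-set argument, and has $\|\pi\|_*<\infty$. This gives (b) and the stationary second-moment bound. Finally, (12) and (13) give
$$\sum_{|\omega|=m}\big\|\mathsf T^g(\mathsf T_\omega\pi-\mathrm{Prob}\{\omega\}\pi)\big\|_1\le c\alpha^g$$
uniformly in $m$, which is (c). ∎

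Since $X_0$ has a density and $\pi>0$, the actual law of the loop is absolutely continuous with respect to the stationary law. All entropies below refer to the stationary law.

### 4.2 Privacy-Preserving Performance

Uncertainty about packets could in principle cancel in the user's estimate. The next lemma excludes this. For a set $J$ of coordinates, let $O^J_k$ consist of $O_k$ and the coordinates of $Z_k$ outside $J$. Put $\mathcal E^J=H(Z_1\mid\mathcal F_0,O^J_{1:\infty})$.

**Lemma 3.** *Let $f$ be an unstable mode. Suppose that $\mathcal E^J>0$ and that*
$$f^*K\sum_{j=1}^mL^jD_j\ne0\tag{14}$$
*for all $m$ and all integer vectors $D_j$ supported on $J$, not all zero. Then the code hides $f$.*

**Proof.** Put $\xi_k=\sum_{j\ge1}\mu^{-j}\gamma_{k+j}f^*Kr_{k+j}$. By (2) and Lemma 2, $\mu^{-k}f^*x_k\to f^*\hat x_0+\xi_0$ in probability. The upper limit in Definition 1(ii) is thus at most
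$$\mathbb E\Big[\sup_y\mathrm{Prob}\{|\xi_0-y|\le2\epsilon\mid r_0,O^J_{1:\infty}\}\Big].$$
It suffices to show that this conditional law has no atoms almost surely.

Suppose otherwise. Then $\xi_0$ equals a function of $(r_0,O^J_{1:\infty})$ on an event $B$ of positive actual probability, and hence of positive stationary probability. Work under the stationary law. Let $\mathcal G_k$ be generated by $\mathcal F_k$ and $O^J_{k+1:\infty}$, and let $\chi_k$ be the mass of the largest atom of $\xi_k$ given $\mathcal G_k$. Since $\xi_k-\mu^k\xi_0$ is $\mathcal G_k$-measurable,
$$\chi_k\ge\mathrm{Prob}\{B\mid\mathcal G_k\}\to1\quad\text{on }B.$$
The sequence $\chi_k$ is stationary and ergodic, so $\chi_0=1$ almost surely. Thus $\xi_0$ is $\mathcal G_0$-measurable.

Let $\mathsf P_{i,r}$ be the law of $W_{1:\infty}$ started from $X_0=(i,0,r)$. The initial error enters only through $A\tilde x_0+w_1$, so changing it gives an equivalent law. Hence, after any history up to time $m$, the law of the future is equivalent to $\mathsf P_{\rho_m,r_m}$. This has two consequences.

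- For a.e. $(i,r)$ there is a function $\Xi_{i,r}$ with $\xi_0=\Xi_{i,r}(O^J_{1:\infty})$ almost surely under $\mathsf P_{i,r}$.
- Since $\mathcal E^J>0$, for a set of $(i,r)$ of positive measure, $Z_1$ is not a function of $O^J_{1:\infty}$ under $\mathsf P_{i,r}$.

Choose $(i,r)$ with the second property, such that the first holds for it and for the countably many pairs reachable from it.

Under $\mathsf P_{i,r}$, take two conditionally independent copies given $O^J_{1:\infty}$, and stop them at the user's first drop. By countability, there are fixed histories $\omega,\omega'$ of some length $m$ that occur together with positive probability and have $Z_1\ne Z'_1$ and $\gamma_m=0$. Let $r_m,r'_m$ be their final references. By (14), $f^*K(r_m-r'_m)\ne0$.

Let $\mathsf m$ be the law of $O^J_{m+1:\infty}$ on this event. It is absolutely continuous with respect to the observation laws under both $\mathsf P_{\rho_m,r_m}$ and $\mathsf P_{\rho_m,r'_m}$. Let $\Sigma(\omega)$ be the sum of the first $m$ terms of $\xi_0$. The two histories give the same observations, so
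$$\Sigma(\omega)-\Sigma(\omega')=\mu^{-m}\big(\Xi_{\rho_m,r'_m}(o)-\Xi_{\rho_m,r_m}(o)\big)\quad\text{for }\mathsf m\text{-a.e. }o.\tag{15}$$

Now alter slot $m$ in both histories so that both receivers obtain the packet $z_m=0$. The altered histories have positive probability, give identical observations, and end at the same references as before. So they satisfy (15) with the same right-hand side. But the left-hand side has changed by $\mu^{-m}f^*K(r_m-r'_m)\ne0$, a contradiction. ∎

We can now answer Problem 1.

**Theorem 3.** *Fix a plant, gain, channel and step as in Section 2, and fix an unstable mode $f$ if there is one. For a.e. expanding $L\in\mathbb R^{d\times d}$:*

1. *The stationary equivocation rate is $(\mathcal H-\log|\det L|)^+$.*
2. *If $\mathcal H<\log|\det L|$, the eavesdropper tracks the user.*
3. *If $\mathcal H>\log|\det L|$, the eavesdropper does not track the user, and the code hides $f$.*

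**Proof.** Part 1 follows from Lemma 2 and Theorem 1.

For part 2, let $\phi_n$ be a rule attaining $p_n$. At time $k$, the eavesdropper starts from $\check r_0=r_0$ and computes in turn
$$\check Z_j=\phi_{k-j+1}(\check r_{j-1},O_{j:k}),\qquad\check r_j=L\check r_{j-1}+\Delta\check Z_j,\qquad j=1,\dots,k.$$
It feeds these values to the user's filter to obtain $\check x_k$. Under the stationary law, a first error occurs at some $j\le k-m$ with probability at most $\sum_{n>m}p_n$. This tends to zero by Theorem 2. If there is no such error, then
$$x_k-\check x_k=\tilde x_k+\sum_{j=k-m+1}^kA^{k-j}\gamma_jK(r_j-\check r_j).$$
This is a fixed function of $(\tilde x_k,r_{k-m},W_{k-m+1:k})$, whose law does not depend on $k$. So Definition 1(i) holds under the stationary law. Absolute continuity transfers it to the actual law.

For part 3, Lemma 1 gives $\mathcal E>0$. Tracking would make $Z_{1:\infty}$ a function of $O_{1:\infty}$ under $\mathsf P_{i,r}$ for a set of $(i,r)$ of positive measure. This property passes to every reachable pair, and hence to almost every pair by the zero-set argument in Lemma 2. That would force $\mathcal E=0$.

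Finally, mean-square stability implies $f^*K\ne0$. For $D\ne0$ and $j\geq 1$, the polynomial $L\mapsto f^*KL^jD$ is nonzero, as differentiation at $L=I$ shows. Different values of $j$ give different degrees. Thus (14), with $J$ the full set of coordinates, fails only on a countable union of null sets. Lemma 3 applies. ∎

## 5. Explicit Thresholds and Examples

Call slot $k$ *heard* if $\gamma_k=1$ or $\gamma^e_k=1$. Let $g_k\ge1$ be the time since the preceding heard slot. Define
$$\kappa=\mathrm{Prob}\{\gamma_k=1,\gamma^e_k=0\},\qquad\nu=\mathbb E[g_k\gamma^e_k],\qquad b=\log(1/\Delta).$$
The gaps before heard slots partition time, so $\mathbb E[g_k\gamma_k(1-\gamma^e_k)]=1-\nu$.

**Corollary 1.** *In the setting of Theorem 3, there is a constant $c$, depending only on the plant, gain, channel and $\sup_g\|L^{-g}\|$, with the following properties.*

1. *Put $\Gamma=\kappa db-\nu\log|\det L|$. For a.e. expanding $L$, the eavesdropper tracks the user if $\Gamma<-c$, and the code hides $f$ if $\Gamma>c$.*
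2. *Let $L=aI$ with $a>1$, and put $\Gamma=\kappa b-\nu\log a$. For a.e. $a$ with $\Gamma<-c$, the eavesdropper tracks the user. For every transcendental $a$ with $\Gamma>c$, the code hides every unstable mode. Here $c$ does not depend on $a$ or $\Delta$.*

**Proof.** Let $J$ be the full set of coordinates in case 1 and a single coordinate in case 2. Let $\Lambda_J$ be $\log|\det L|$ or $\log a$ accordingly. In both cases $\Gamma=\kappa|J|b-\nu\Lambda_J$.

For a heard slot $k$ and $j=k-g_k$, (2) gives
$$\Delta z_k-\Delta(1-\gamma_j)L^{g_k}z_j=\bar\varepsilon_k-L^{g_k}\bar\varepsilon_j.$$
The eavesdropper knows the subtracted term on the left. By (3), the $J$-part of $z_k$ has a code of length $|J|b+g_k\Lambda_J$ plus a remainder. By Lemma 2, the mean remainder per slot is bounded. Summing over critical slots, the entropy rate of the $J$-part of $Z$ given $O$ is at most
$$\kappa|J|b+(1-\nu)\Lambda_J+c=\Lambda_J+\Gamma+c.$$
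If $\Gamma<-c$, Theorem 2 applies, in case 2 to each coordinate separately. Tracking follows as in Theorem 3.

For the other direction, let $h_c$ be the entropy rate of $(\rho_k,\gamma_k,\gamma_k^e)$, and put $p^e=\mathbb E[\gamma^e_k]$. Since $v_1$ has a bounded density, each value of $z_1$ has conditional probability at most $c\Delta^d$. Hence
$$H(W_1\mid\mathcal F_0)\ge h_c+(\kappa+p^e)db-c.$$
Given $\mathcal F_0$ and the past of $O^J$, the reference coordinates outside $J$ are known. So each packet coordinate outside $J$ costs $b$ bits in a heard slot, plus a remainder of bounded mean. Adding the code above for the intercepted slots gives
$$\lim_n\tfrac1nH(O^J_{1:n}\mid\mathcal F_0)\le h_c+(\kappa+p^e)(d-|J|)b+p^e|J|b+\nu\Lambda_J+c.$$
The equality in (4), applied to $O^J$, now yields $\mathcal E^J\ge\Gamma-c$. In case 1, (14) holds for a.e. $L$. In case 2, choose a coordinate at which $f^*K$ is nonzero; then (14) holds because $a$ is transcendental. Lemma 3 completes the proof. ∎

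As an example, take independent memoryless links with reception probability $p$ and interception probability $p^e$. Then
$$\kappa=p(1-p^e),\qquad\nu=\frac{p^e}{p+p^e-pp^e}.$$
For $p=p^e=0.9$ and almost every scalar weight, the boundary is $b=(\nu/\kappa)\log a+O(1)$ with $\nu/\kappa\approx10.1$. Each doubling of $a$ thus costs about ten further bits of resolution. At any fixed resolution, almost every sufficiently large $a$ lets the eavesdropper track the user.

**Remark 2.** The exceptional null set cannot be removed. Suppose $a$ is algebraic, as are the integer weights simulated by Huang et al. (2025). Within a long enough burst of critical events, the packets can be changed by the coefficients of an integer polynomial vanishing at $a$, without changing the final reference. Exact recovery then fails whatever the value of $\mathcal H$.

This protection may take arbitrarily long to appear. The law of $(r_0,W_{1:T})$ is continuous in $L$ in total variation. So on any fixed horizon $T$, the decoder of Theorem 3 recovers packets almost equally well for all sufficiently close weights, including rational ones.

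## 6. Conclusions

For almost every expanding weight, quantization returns up to $\log|\det L|$ bits per slot to an eavesdropper who knows the initial reference. In the loop studied here, the eavesdropper tracks the user in real time when the missed packets carry less entropy than this. When they carry more, its error in an unstable mode grows at the open-loop rate. The divergence rate of one fixed decoder therefore does not measure secrecy. Open questions include tracking at equality, the exact threshold for $L=aI$ with $d>1$, and the computational cost of the attack.
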